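# Shrinking Projection Methods for Split Common Fixed-Point Problems: A Sharp Condition on Asymptotic Fixed Points in Separable Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Wu and Cheng (2014) proved that a shrinking projection method converges strongly to the nearest solution of a consistent split common fixed-point problem for quasinonexpansive mappings, under a demiclosedness assumption. We modify their method and, in separable Hilbert spaces, replace demiclosedness by the following condition: every closed convex set of strong asymptotic fixed points that properly contains the fixed-point set has an interior point. Among the translation-invariant hypotheses on fixed points and asymptotic fixed points that demiclosedness implies, this is the weakest under which any method based on evaluations of the mappings, even a randomized one, is guaranteed to converge to the nearest solution. If both fixed-point sets have interior points, no separability, continuity, or closedness assumption is needed. Under Slater's condition the error is then $O(n^{-1/2})$, which is the optimal worst-case order for deterministic methods in infinite dimensions.

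## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed, and convex. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point

$$x\in C\quad\text{with } Ax\in Q. \tag{1}$$

When the projections onto $C$ and $Q$ are available, it can be treated by Byrne's CQ algorithm [2].

A mapping $S$ of a Hilbert space $H$ into itself is quasinonexpansive if its fixed-point set $\mathrm{Fix}(S)$ is nonempty and $\|Sx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in\mathrm{Fix}(S)$. The set $\mathrm{Fix}(S)$ is then closed and convex. The split common fixed-point problem (SCFP), due to Censor and Segal [3], is problem (1) with $C=\mathrm{Fix}(U)$ and $Q=\mathrm{Fix}(T)$. Here $U:H_1\to H_1$ and $T:H_2\to H_2$ are quasinonexpansive, and we write

$$\Gamma=\{x\in\mathrm{Fix}(U):Ax\in\mathrm{Fix}(T)\}. \tag{2}$$

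Moudafi [4] gave a weakly convergent algorithm for the SCFP. Wu and Cheng [5] combined it with the shrinking projection method of Takahashi et al. [6]. Starting from $C_1=H_1$ and $h_1=u$, they set

$$\begin{aligned}
w_n&=h_n-\gamma A^*(I-T)Ah_n,\\
y_n&=\alpha_nw_n+(1-\alpha_n)Uw_n,\\
C_{n+1}&=\{z\in C_n:\|y_n-z\|\le\|h_n-z\|\},\\
h_{n+1}&=P_{C_{n+1}}u.
\end{aligned}\tag{3}$$

They proved that $h_n\to P_\Gamma u$ if $\Gamma\ne\emptyset$, $0<\gamma<\|A\|^{-2}$, $\liminf\alpha_n(1-\alpha_n)>0$, and $I-U$ and $I-T$ are demiclosed at zero. Other methods for split problems avoid the use of $\|A\|$ [7–9], allow demicontractive or Lipschitz quasi-pseudocontractive mappings [7, 10], or work in Banach spaces [11]. They too rely on demiclosedness.

This hypothesis is a statement about asymptotic fixed points, a notion due to Reich [12]. Let $\mathrm{Fix}_w(S)$ be the set of weak limits, and $\mathrm{Fix}_s(S)$ the set of strong limits, of sequences $\{x_n\}$ with $\|x_n-Sx_n\|\to0$. Then

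$$\mathrm{Fix}(S)\subset\mathrm{Fix}_s(S)\subset\mathrm{Fix}_w(S), \tag{4}$$

and $I-S$ is demiclosed at zero exactly when the three sets coincide. It is known that a closed graph can replace demiclosedness in shrinking projection methods (see, e.g., [13]). Such proofs use only the equality $\mathrm{Fix}_s(S)=\mathrm{Fix}(S)$, and we call $S$ *fixed-point closed* when it holds.

Even this property fails for simple mappings, such as the projection onto the first violated constraint of a list. For the constraints $x\le1$ and $x\le0$ on $\mathbb R$, that mapping is

$$Ux=1\quad(x>1),\qquad Ux=\min\{x,0\}\quad(x\le1). \tag{5}$$

With $A=T=I$ and $u=2$, algorithm (3) gives $h_{n+1}-1=\frac12(1+\alpha_n)(h_n-1)$. Thus $h_n>1$ for all $n$, although $P_\Gamma u=0$.

We ask how large the gaps in (4) may be if the problem is to remain solvable. Call a quasinonexpansive mapping $S$ *admissible* if

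$$\text{every closed convex }K\text{ with }\mathrm{Fix}(S)\subsetneq K\subset\mathrm{Fix}_s(S)\text{ has an interior point.} \tag{6}$$

Condition (6) holds if $\mathrm{Fix}_s(S)\setminus\mathrm{Fix}(S)$ contains no nondegenerate segment, and in particular if $S$ is fixed-point closed. It also holds, however discontinuous $S$ may be, if $\mathrm{Fix}(S)$ has an interior point or is a closed hyperplane.

We present a shrinking projection method that does not use $\|A\|$ and converges strongly to $P_\Gamma u$ whenever $\Gamma\neq\emptyset$, the spaces are separable, and $U$ and $T$ are admissible (Theorem 5). Separability is not needed for a mapping that is fixed-point closed, or whose fixed-point set has an interior point or is a closed hyperplane. Hence every problem covered by [5] is covered here.

Conversely, suppose that $S$ is not admissible. Then every evaluation-based method that is correct for firmly nonexpansive mappings fails for some mapping with the same three sets (4) as $S$, up to a translation (Theorem 6). Finally, when both fixed-point sets have interior points, we obtain rates of order $n^{-1/2}$ for the feasibility error of the best iterate and, under Slater's condition, for $\|h_n-P_\Gamma u\|$ (Theorem 9).

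Several ingredients have a history. Cutting separately in the two spaces to avoid $\|A\|$ appears in [9]. Interior points are used in the cutting-plane methods of Veinott [14] and of Elzinga and Moore [15], in finitely convergent cutter methods [16], and in optimization with a separation oracle [17]. Those results assume that the feasible set satisfies an interior-point condition, whereas in Theorem 5 the set $\Gamma$ may be a single point. Our count of unsuccessful evaluations is a margin argument of the kind used for the perceptron [18], and the negative results use resisting oracles in the sense of Nemirovski and Yudin [19]. To our knowledge, condition (6) and its necessity have not appeared before.

## 2. Preliminaries

In what follows, $H$ is a real Hilbert space. The metric projection onto a nonempty closed convex set $K\subset H$ is nonexpansive and satisfies

$$\|z-w\|^2\ge\|P_Kw-w\|^2+\|z-P_Kw\|^2\quad\forall z\in K,\ w\in H. \tag{7}$$

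For a lower semicontinuous convex function $f:H\to\mathbb R$, the point $w=\mathrm{prox}_f(z)$ is the unique minimizer of $f+\frac12\|\cdot-z\|^2$, and it is characterized by $z-w\in\partial f(w)$. The mapping $\mathrm{prox}_f$ is firmly nonexpansive, and its fixed points are the minimizers of $f$. If $G$ is nonexpansive, then $I-G$ is demiclosed at zero. These facts can be found in [20].

Our notation is as follows:

(1) $\to$ and $\rightharpoonup$ denote strong and weak convergence;

(2) $B(z,r)$ is a closed ball, and $d(w,K)$ is the distance from $w$ to $K$, with $d(w,\emptyset)=\infty$;

(3) $K\ominus\delta=\{z:B(z,\delta)\subset K\}$ for $\delta>0$;

(4) $W_S(x)=\{z:\|Sx-z\|\le\|x-z\|\}$.

If $K$ is closed and convex, so is $K\ominus\delta$. If $K$ is a finite intersection of half-spaces, then $K\ominus\delta$ is obtained by moving each bounding hyperplane inward by $\delta$.

We need four lemmas. The first is well known.

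**Lemma 1.** *Let $K_1\supset K_2\supset\cdots$ be nonempty closed convex sets with $\sup_nd(w,K_n)<\infty$. Then $K=\bigcap_nK_n$ is nonempty and $P_{K_n}w\to P_Kw$.*

*Proof.* Put $p_n=P_{K_n}w$. By (7), $\|p_m-p_n\|^2\le\|p_m-w\|^2-\|p_n-w\|^2$ for $m\ge n$, so $\{p_n\}$ is a Cauchy sequence. Its limit lies in $K$ and is at least as close to $w$ as every point of $K$. □

**Lemma 2.** *Let $S:H\to H$ be quasinonexpansive, let $x\in H$, and let $\delta>0$.*

(1) *The set $W_S(x)$ is closed and convex and contains $\mathrm{Fix}(S)$. Every $z\in W_S(x)$ satisfies $\|x-Sx\|\le2\|x-z\|$.*

(2) *If $Sx\ne x$ and $z\in W_S(x)\ominus\delta$, then $\|z-x\|\ge\delta$.*

(3) *If $K$ is convex, $w\in K$, $B(c,r)\subset K$, and $\delta\le r$, then $d(w,K\ominus\delta)\le\delta\|w-c\|/r$.*

*Proof.* The set $W_S(x)$ equals $H$ if $Sx=x$, and otherwise it is a closed half-space not containing $x$. Together with quasinonexpansiveness and the triangle inequality, this gives (1) and (2). For (3), convexity shows that $K$ contains the ball of radius $\delta$ about $w+(\delta/r)(c-w)$. □

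**Lemma 3** (see [21]). *If $K$ is a closed convex set with empty interior in a separable Hilbert space $H$, then there is a Borel probability measure $\mu$ on $H$ such that $\mu(K+x)=0$ for all $x\in H$.*

To state negative results we must say what a method is. A *method* on $H$ receives a point $u$ and may evaluate an unknown mapping $S$. It produces queries $z_1,z_2,\dots$ and outputs $v_1,v_2,\dots$, where $z_j$ and $v_j$ are arbitrary functions of $u$ and of the exact values $Sz_1,\dots,Sz_{j-1}$. Any algorithm that accesses $S$ through finitely many evaluations per step can be put in this form.

When $H$ is separable we also allow *randomized* methods. In these the functions depend on a random seed as well, and they are jointly measurable. A method is *correct for $S$* if, for every $u$, we have $v_j\rightharpoonup P_{\mathrm{Fix}(S)}u$ almost surely. We write $\mathcal F$ for the class of firmly nonexpansive mappings on $H$ that have a fixed point.

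**Lemma 4.** *Let $K\subset H$ be nonempty, closed, and convex, with empty interior. Fix a method, a point $u$, and numbers $\eta>0$ and $\theta\in(0,1)$. Then there are $a\in B(0,\eta)$ and $G\in\mathcal F$ with $\mathrm{Fix}(G)=K+a$ such that, with probability at least $1-\theta$, the method applied to $G$ never queries a point of $K+a$.*

*Proof.* We first observe that if $\nu$ is the law of a query, then every ball of positive radius contains a point $b$ with $\nu(K+b)=0$. For a deterministic query $z$, it suffices to take $b\notin z-K$. In the randomized case, let $\mu$ be given by Lemma 3 for $-K$. After translating, restricting, and normalizing $\mu$, we may assume that it is concentrated on the given ball. Fubini's theorem then gives

$$\int\nu(K+b)\,d\mu(b)=\int\mu(z-K)\,d\nu(z)=0. \tag{8}$$

Put $a_0=0$ and $\eta_0=\eta$. For $j\ge1$ we will choose $a_j\in B(a_{j-1},\eta_{j-1}/2)$, $\eta_j\in(0,\eta_{j-1}/2]$, and $\lambda_j\in(0,1]$, and set

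$$K_j=K+B(a_j,\eta_j),\qquad f_j=\max_{1\le i\le j}\lambda_i\,d(\cdot,K_i)^2. \tag{9}$$

The sets $K_j$ are closed, convex, and decreasing. We run the method and answer its $j$th query $z_j$ by $w_j=\mathrm{prox}_{f_j}(z_j)$. Whatever the choices are, we have

$$z_j\notin K_j\ \Longrightarrow\ f_j(w_j)>0. \tag{10}$$

Indeed, if $f_j(w_j)=0$, then $w_j\in K_j$ and $0\le f_j\le\|\cdot-w_j\|^2$. Hence $\partial f_j(w_j)=\{0\}$, and so $z_j=w_j\in K_j$.

The law $\nu_j$ of $z_j$ depends only on the choices made before step $j$. Choose $a_j$ with $\nu_j(K+a_j)=0$. Next choose $\eta_j$ so small that $\nu_j(K_j)\le2^{-j-1}\theta$. Finally, choose $\lambda_j$ so small that the event

$$0<f_i(w_i)<\lambda_j\,d(w_i,K_j)^2\quad\text{for some } i<j \tag{11}$$

has probability at most $2^{-j-1}\theta$. This is possible because the event decreases to the empty set as $\lambda_j\downarrow0$.

The balls $B(a_j,\eta_j)$ decrease to a point $a\in B(0,\eta)$, and $\bigcap_jK_j=K+a$. The function $f=\sup_jf_j$ is convex and lower semicontinuous, satisfies $0\le f\le d(\cdot,K+a)^2$, and vanishes exactly on $K+a$. Thus $G=\mathrm{prox}_f$ belongs to $\mathcal F$ and $\mathrm{Fix}(G)=K+a$.

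With probability at least $1-\theta$, we have $z_j\notin K_j$ for all $j$ and none of the events (11) occurs. In that case (10) gives $f(w_i)=f_i(w_i)$ for every $i$. Since $f\ge f_i$, the point $w_i$ also minimizes $f+\frac12\|\cdot-z_i\|^2$; that is, $w_i=Gz_i$. The run we constructed is therefore the run of the method on $G$, and none of its queries lies in $K+a$. □

## 3. Shrinking Projection Methods

Algorithm (3) fails for the mapping (5) because it evaluates $U$ only at $h_n$, where the cuts become too shallow. We will evaluate the mappings slightly inside the current outer approximations whenever there is room to do so. For a closed convex set $K$, a point $w\in K$, and $\delta>0$, define

$$\pi(K,w,\delta)=\begin{cases}P_{K\ominus\delta}\,w,&\text{if } d(w,K\ominus\delta)\le\sqrt\delta,\\ w,&\text{otherwise.}\end{cases} \tag{12}$$

In the first case we call this point *inner*.

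**Theorem 5.** *Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Let $U:H_1\to H_1$ and $T:H_2\to H_2$ be quasinonexpansive, with $\mathrm{Fix}(U)=C$ and $\mathrm{Fix}(T)=Q$. Take $u\in H_1$ and sequences $\{\xi_n\}\subset H_1$ and $\{\zeta_n\}\subset H_2$. Starting from $C_1=H_1$, $Q_1=H_2$, and $\delta_1=1$, define*

$$\begin{aligned}
\Gamma_n&=\{z\in C_n:Az\in Q_n\},\qquad h_n=P_{\Gamma_n}u,\\
x_n&=\pi(C_n,h_n,\delta_n),\qquad y_n=\pi(Q_n,Ah_n,\delta_n),\\
C_{n+1}&=C_n\cap W_U(x_n)\cap W_U(\xi_n),\\
Q_{n+1}&=Q_n\cap W_T(y_n)\cap W_T(\zeta_n).
\end{aligned}\tag{13}$$

*Call $n$ a $U$-miss if $x_n$ is inner and $Ux_n\ne x_n$, and a $T$-miss if $y_n$ is inner and $Ty_n\ne y_n$. Put $\delta_{n+1}=\delta_n$ if $n$ is a miss of either kind, and $\delta_{n+1}=\delta_n/2$ otherwise. Suppose that $U$ satisfies at least one of the following conditions:*

(a) *$U$ is admissible and $\{\xi_n\}$ is dense in $H_1$;*

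(b) *$\mathrm{Fix}(U)$ has an interior point or is a closed hyperplane;*

(c) *$U$ is fixed-point closed.*

*Suppose that $T$, with $\{\zeta_n\}$ and $H_2$, also satisfies one of them, not necessarily the same one. If $\Gamma\ne\emptyset$, then $\{h_n\}$ is well defined and converges strongly to $P_\Gamma u$. If $\Gamma=\emptyset$, then either some $\Gamma_n$ is empty or $\|h_n\|\to\infty$. For a mapping that satisfies* (b) *or* (c), *the corresponding cuts at $\xi_n$ or $\zeta_n$ may be omitted.*

*Proof.* By Lemma 2(1), the sets $C_n$, $Q_n$, and $\Gamma_n$ are closed, convex, and decreasing, and they contain $C$, $Q$, and $\Gamma$, respectively. In particular, $\|h_n-u\|$ is nondecreasing. If $\Gamma\neq\emptyset$, then every $\Gamma_n$ is nonempty and $\|h_n-u\|\le d(u,\Gamma)$.

Assume from now on that every $\Gamma_n$ is nonempty and $\{h_n\}$ is bounded. By Lemma 1,

$$h_n\to h^*=P_{\Gamma_\infty}u,\qquad\text{where }\Gamma_\infty=\bigcap_n\Gamma_n\supset\Gamma. \tag{14}$$

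Both assertions will follow once we show that $h^*\in\Gamma$.

We first prove that $\delta_n\to0$. Otherwise $\delta_n$ equals some $\delta>0$ for all large $n$, and there are infinitely many misses of one kind. Suppose that they are $U$-misses; for $T$-misses, replace $C_n,h_n,x_n$ by $Q_n,Ah_n,y_n$.

The sets $C_n\ominus\delta$ are decreasing, and $d(h_n,C_n\ominus\delta)\le\sqrt\delta$ for infinitely many $n$. Hence all these sets are nonempty, and the nondecreasing sequence $d(h^*,C_n\ominus\delta)$ is bounded. By Lemma 1, $P_{C_n\ominus\delta}h^*$ converges. Since projections are nonexpansive, $p_n=P_{C_n\ominus\delta}h_n$ converges as well. At every large $U$-miss, however, $p_n=x_n$ and $p_{n+1}\in W_U(x_n)\ominus\delta$, so Lemma 2(2) gives $\|p_{n+1}-p_n\|\ge\delta$. This is a contradiction.

Thus $\delta_n\to0$. It follows that infinitely many indices are not misses and, by (12), that

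$$x_n\to h^*,\qquad y_n\to Ah^*. \tag{15}$$

Put $C_\infty=\bigcap_nC_n$, so that $C\subset C_\infty$ and $h^*\in C_\infty$. We claim that

$$\text{if } C_\infty \text{ has an interior point, then } h^*\in C. \tag{16}$$

Let $B(c,r)\subset C_\infty$ with $r>0$. For all large $n$, Lemma 2(3) gives

$$d(h_n,C_n\ominus\delta_n)\le\frac{\delta_n\|h_n-c\|}{r}\le\sqrt{\delta_n}, \tag{17}$$

so $x_n$ is inner. Hence $x_n\in C$ for every large $n$ that is not a miss. Since $C$ is closed, (15) proves the claim.

We now show that $h^*\in C$ in each of the three cases.

In case (a), let $z\in C_\infty$. By Lemma 2(1), $\|\xi_n-U\xi_n\|\le2\|\xi_n-z\|$ for every $n$. Choosing points $\xi_{n_j}\to z$, we obtain $z\in\mathrm{Fix}_s(U)$. Thus $C\subset C_\infty\subset\mathrm{Fix}_s(U)$. By admissibility, either $C_\infty=C$ or (16) applies.

In case (b), every convex set that properly contains $C$ has an interior point. Indeed, if $C$ is a closed hyperplane, such a set contains the open strip between $C$ and a parallel hyperplane. Again, either $C_\infty=C$ or (16) applies.

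In case (c), the inclusion $h^*\in W_U(x_n)$ gives $\|x_n-Ux_n\|\le2\|x_n-h^*\|\to0$. Hence $h^*\in\mathrm{Fix}_s(U)=C$.

The same argument, applied to $T$, $Q_n$, $Ah_n$, $y_n$, and $\zeta_n$, gives $Ah^*\in Q$. Therefore $h^*\in\Gamma$, and (14) yields $h^*=P_\Gamma u$. The cuts at $\xi_n$ and $\zeta_n$ were used only in case (a). □

Under (b) or (c), one step needs a single evaluation of each mapping, as in (3). It needs up to three projections onto polyhedra, and an exact test of whether an evaluated point is fixed.

Next we show that admissibility cannot be weakened. If $T=I$, or if $U=A=I$, the SCFP becomes the fixed-point problem for the remaining mapping. It is therefore enough to consider one mapping.

**Theorem 6.** *Let $S:H\to H$ be quasinonexpansive and not admissible. Let a method be correct for every member of $\mathcal F$, and let $\theta\in(0,1)$. Then there are $a,u\in H$ and a quasinonexpansive mapping $U:H\to H$ such that*

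$$\mathrm{Fix}(U)=\mathrm{Fix}(S)+a,\quad \mathrm{Fix}_s(U)=\mathrm{Fix}_s(S)+a,\quad \mathrm{Fix}_w(U)=\mathrm{Fix}_w(S)+a, \tag{18}$$

*and, with probability at least $1-\theta$, the outputs of the method for $U$ and $u$ converge weakly to a point outside $\mathrm{Fix}(U)$.*

*Proof.* There is a closed convex set $K$ with empty interior such that $\mathrm{Fix}(S)\subsetneq K\subset\mathrm{Fix}_s(S)$. Choose $u\in K\setminus\mathrm{Fix}(S)$, put $\eta=d(u,\mathrm{Fix}(S))/3$, and take $a$ and $G$ from Lemma 4. Write $S_ax=S(x-a)+a$ and $F=\mathrm{Fix}(S_a)=\mathrm{Fix}(S)+a$.

The outputs for $G$ converge weakly, almost surely, to $v=P_{K+a}u$. Since $u+a\in K+a$, we have $\|v-u\|\le\eta$. Consequently,

$$d(v,F)\ge d(u,\mathrm{Fix}(S))-2\eta>0. \tag{19}$$

Let $z_j$ be the queries for $G$, and fix a unit vector $e$. The laws of the variables $\langle z_j,e\rangle$ have only countably many atoms in all. Choose distinct numbers $t_1,t_2,\dots$ that are dense in $\mathbb R$ and avoid these atoms. Put

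$$Z=(K+a)\cup\bigcup_{l\ge1}\{x:\langle x,e\rangle=t_l\}. \tag{20}$$

With probability at least $1-\theta$, no $z_j$ lies in $Z$. We will change $G$ only on $Z$.

Let $\phi(x)=1/l$ if $\langle x,e\rangle=t_l$, and let $\phi(x)=1$ at all other points. Define

$$\begin{aligned}
\rho_0(x)&=\inf_{y\in H}\big(\|x-y\|+\|y-S_ay\|\big),\\
\rho(x)&=\min\{d(x,F),\ \rho_0(x)+\phi(x)\}.
\end{aligned}\tag{21}$$

Then $\rho_0\le\rho\le d(\cdot,F)$, and $\rho$ vanishes exactly on $F$. For $x\notin Z$, put $Ux=Gx$. For $x\in Z$, let $Ux$ be the point of the segment $[x,P_Fx]$ at distance $\rho(x)$ from $x$.

Since $F\subset\mathrm{Fix}(G)\subset Z$, we have $\mathrm{Fix}(U)=F$. Both $G$ and $P_F$ are nonexpansive and fix the points of $F$. By convexity of the norm, $U$ is quasinonexpansive.

We verify the other two equalities in (18) together. Let $\{x_n\}$ converge strongly (respectively, weakly) to $z$, with $\|x_n-Ux_n\|\to0$. If infinitely many $x_n$ lie outside $Z$, the demiclosedness of $I-G$ gives

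$$z\in K+a\subset\mathrm{Fix}_s(S_a)\subset\mathrm{Fix}_w(S_a).$$

Otherwise $\rho_0(x_n)\le\rho(x_n)\to0$, so there are points $y_n$ with $\|x_n-y_n\|+\|y_n-S_ay_n\|\to0$. Then $z\in\mathrm{Fix}_s(S_a)$ (respectively, $z\in\mathrm{Fix}_w(S_a)$).

Conversely, let $\{y_n\}$ converge strongly (respectively, weakly) to $z$, with $\|y_n-S_ay_n\|\to0$. Choose $l_n\ge n$ with $|t_{l_n}-\langle y_n,e\rangle|\le1/n$, and put $x_n=y_n+(t_{l_n}-\langle y_n,e\rangle)e$. Then $x_n\in Z$, $\|x_n-y_n\|\le1/n$, and

$$\|x_n-Ux_n\|\le\frac2n+\|y_n-S_ay_n\|\to0. \tag{22}$$

This proves (18).

Whenever no $z_j$ lies in $Z$, the runs for $U$ and for $G$ coincide. The outputs for $U$ then converge weakly, almost surely, to $v$. By (19), $v\notin\mathrm{Fix}(U)$. □

Theorems 5 and 6 combine into two exact criteria.

**Corollary 7.** (1) *Let $H$ be separable. Let $\mathcal C\supset\mathcal F$ be a class of quasinonexpansive mappings on $H$, membership in which depends only on the three sets* (4) *up to a common translation. Some method is correct for every member of $\mathcal C$ if and only if every member of $\mathcal C$ is admissible.*

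(2) *Let $H$ be arbitrary, and let $F\subset H$ be nonempty, closed, and convex. Some method is correct both for $\mathcal F$ and for all quasinonexpansive mappings whose fixed-point set is a translate of $F$ if and only if $F$ has an interior point or is a closed hyperplane.*

*In both cases, when such a method exists, algorithm* (13) *provides one that converges strongly.*

*Proof.* Sufficiency follows from Theorem 5 with $A=T=I$. Necessity in (1) follows from Theorem 6.

For necessity in (2), suppose that $F$ has empty interior and is not a closed hyperplane. We find a closed convex set $K\supsetneq F$ with empty interior. For each $x\in F$, the set $2F-x$ contains $F$ and has empty interior. If one of these inclusions is strict, take that set as $K$. Otherwise $2y-x\in F$ for all $x,y\in F$, so the convex set $F$ is a proper closed affine subspace. In this case take for $K$ a closed hyperplane containing $F$.

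Define $Sx=P_Kx$ for $x\notin K$ and $Sx=P_Fx$ for $x\in K$. This mapping is quasinonexpansive, with $\mathrm{Fix}(S)=F$. Since $H\setminus K$ is dense, $K\subset\mathrm{Fix}_s(S)$. Thus $S$ is not admissible, and Theorem 6 applies. □

The separability implicit in condition (a) is also necessary.

**Proposition 8.** *If $H$ is not separable, then no deterministic method is correct for all admissible mappings on $H$.*

*Proof.* Such a method would be correct for $\mathcal F$. Lemma 4, with $K=\{0\}$ and $u=0$, gives $G\in\mathcal F$ with $\mathrm{Fix}(G)=\{a\}$ such that no query $z_j$ equals $a$. The outputs converge weakly to $a$.

Choose a unit vector $e$ orthogonal to $a$ and to all $z_j$ and $Gz_j$. Put $Uz_j=Gz_j$ for all $j$, and $Ux=a+e$ elsewhere. Then $\mathrm{Fix}(U)=\{a+e\}$, and $U$ is quasinonexpansive because

$$\|Gz_j-a-e\|^2=\|Gz_j-a\|^2+1\le\|z_j-a\|^2+1=\|z_j-a-e\|^2. \tag{23}$$

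Moreover, $\mathrm{Fix}_s(U)\subset\{a,a+e\}$, so $U$ is admissible. The method gives the same outputs for $U$ as for $G$, and hence it is not correct for $U$. □

We claim no rate in case (a). When both fixed-point sets have interior points, however, there are rates that depend only on the geometry of the problem and not on the mappings.

**Theorem 9.** *Let $U$ and $T$ be quasinonexpansive with $\Gamma\ne\emptyset$, and let $\{h_n\}$ be generated by* (13), *with or without the cuts at $\xi_n$ and $\zeta_n$. Suppose that $B(c,r)\subset C$ and $B(q,r)\subset Q$ for some $r>0$, and let*

$$R\ge\max\{1,\ 1/r,\ \|A\|,\ \|c-u\|,\ \|q-Au\|,\ d(u,\Gamma)\}. \tag{24}$$

*There is a constant $M$, depending only on $R$, such that*

$$\min_{m\le n}\big(d(h_m,C)+d(Ah_m,Q)\big)\le\frac M{\sqrt n}\quad\forall n\ge1. \tag{25}$$

*If, moreover, $q=Ac$ (Slater's condition), then*

$$\|h_n-P_\Gamma u\|\le\frac M{\sqrt n}\quad\forall n\ge1. \tag{26}$$

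*Proof.* Put $p=P_\Gamma u$, $\kappa=2R^3$, and

$$g_n=\|p-u\|^2-\|h_n-u\|^2,\qquad\varepsilon_n=d(h_n,C)+d(Ah_n,Q).$$

By (7),

$$\|h_n-p\|^2\le g_n\le R^2,\qquad\|h_{n+1}-h_n\|^2\le g_n-g_{n+1}. \tag{27}$$

Since $h_1=u$ and $\|h_n-u\|\le R$, each of the numbers $1/r$, $1+\|A\|$, $\varepsilon_1$, $\|h_n-c\|/r$, and $\|Ah_n-q\|/r$ is at most $\kappa$.

If $\delta_n\le\kappa^{-2}$, then $\delta_n\le r$ and $\kappa\delta_n\le\sqrt{\delta_n}$. Lemma 2(3) then shows that $x_n$ and $y_n$ are inner and that

$$\|x_n-h_n\|\le\kappa\delta_n,\qquad\|y_n-Ah_n\|\le\kappa\delta_n. \tag{28}$$

If $\delta_n>\kappa^{-2}$, then (28) follows from (12), because $\sqrt{\delta_n}<\kappa\delta_n$.

For $k\ge0$, let $I_k=\{n:\delta_n=2^{-k}\}$. Since $\delta_n\to0$, this is a finite nonempty interval of integers. Let $n_k$ be its first element and $N_k$ its cardinality. We estimate $N_k$. Fix $\delta=2^{-k}$ and define

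$$\varphi_n(w)=\big(\min\{d(w,C_n\ominus\delta),\,2\kappa\delta\}\big)^2. \tag{29}$$

These functions are nondecreasing in $n$, take values in $[0,4\kappa^2\delta^2]$, and are $4\kappa\delta$-Lipschitz in $w$.

Let $n\in I_k$ be a $U$-miss. By (7) and Lemma 2(2), every $z\in C_{n+1}\ominus\delta$ satisfies $\|z-h_n\|^2\ge\|x_n-h_n\|^2+\delta^2$. By (28), the right-hand side is at most $4\kappa^2\delta^2$. Hence

$$\varphi_{n+1}(h_n)\ge\varphi_n(h_n)+\delta^2. \tag{30}$$

If $I_k$ contains $L$ such misses, then the Lipschitz bound, (27), and the Cauchy–Schwarz inequality give

$$\begin{aligned}
L\delta^2&\le\sum_{n\in I_k}\big(\varphi_{n+1}(h_n)-\varphi_n(h_n)\big)\\
&\le\sum_{n\in I_k}\big(\varphi_{n+1}(h_{n+1})-\varphi_n(h_n)\big)+4\kappa\delta\sum_{n\in I_k}\|h_{n+1}-h_n\|\\
&\le4\kappa^2\delta^2+4\kappa\delta\sqrt{N_kg_{n_k}}.
\end{aligned}\tag{31}$$

The number of $T$-misses obeys the same estimate, with the last term multiplied by $\|A\|$. Every element of $I_k$ except the last is a miss. Therefore

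$$N_k\le1+8\kappa^2+4\kappa^22^k\sqrt{N_kg_{n_k}}.$$

Since $N\le\alpha+\beta\sqrt N$ implies $N\le2\alpha+\beta^2$, we obtain

$$N_k\le18\kappa^4\big(1+4^kg_{n_k}\big). \tag{32}$$

Next we show that for every $k\ge0$,

$$\text{there is } m\le n_k \text{ with } \varepsilon_m\le2\kappa^32^{-k}. \tag{33}$$

If $2^{1-k}>\kappa^{-2}$, take $m=1$. Otherwise $k\ge1$, and we take $m=n_k-1$. This index is not a miss, and $x_m$ and $y_m$ are inner. Hence $x_m\in C$ and $y_m\in Q$, and (28) gives $\varepsilon_m\le4\kappa2^{-k}\le2\kappa^32^{-k}$.

Let $n\in I_k$. By (27) and (32),

$$n\le N_0+\dots+N_k\le24\kappa^4(1+R^2)4^k.$$

Together with (33), this proves (25).

Suppose finally that $q=Ac$. For an index $m$ with $\varepsilon_m>0$, put $t=\varepsilon_m/(\varepsilon_m+r)$ and $h'=(1-t)h_m+tc$. Then

$$h'=(1-t)P_Ch_m+t\Big(c+\frac r{\varepsilon_m}(h_m-P_Ch_m)\Big)\in C, \tag{34}$$

and in the same way $Ah'\in Q$. Thus $d(h_m,\Gamma)\le t\|h_m-c\|\le\kappa\varepsilon_m$, and the resulting bound is trivial if $\varepsilon_m=0$. It follows that

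$$g_m\le2R\,d(h_m,\Gamma)\le\kappa^2\varepsilon_m.$$

Since $\{g_n\}$ is nonincreasing, (33) gives $g_n\le2\kappa^52^{-k}$ for all $k$ and all $n\in I_k$. Substituting this in (32) and summing, we get $n\le36\kappa^4(1+2\kappa^5)2^k$ for $n\in I_k$. Hence

$$n\|h_n-p\|^2\le ng_n\le72\kappa^9(1+2\kappa^5), \tag{35}$$

which proves (26). □

The order $n^{-1/2}$ cannot be improved in either estimate.

**Proposition 10.** *Let $H_1=H_2$ be infinite-dimensional, $A=I$, $u=0$, and $n\ge1$. Consider a deterministic method that is given $T$ and returns a point $x$ after at most $n$ evaluations of $U$.*

(1) *There is a problem satisfying the hypotheses of* (25) *with $R=3$ for which $d(x,C)+d(Ax,Q)\ge1/(2\sqrt n)$.*

(2) *There is a problem satisfying the hypotheses of* (26) *with $R=3$ for which $\|x-P_\Gamma u\|\ge1/(3\sqrt n)$.*

*Proof.* Let $e_0,\dots,e_{2n}$ be orthonormal, and write $z^j=\langle z,e_j\rangle$. For $\beta\in(0,1]$ and $\omega\in\{-1,1\}^{2n}$, put

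$$C_\omega=\{z:\beta-z^0-\omega_jz^j\le0,\ 1\le j\le2n\}. \tag{36}$$

This set contains $B(3e_0,1)$. Let $U_\omega z$ be the projection of $z$ onto the $j$th half-space in (36), where $j$ is the least index maximizing $\beta-z^0-\omega_jz^j$. Then $U_\omega$ is quasinonexpansive and $\mathrm{Fix}(U_\omega)=C_\omega$.

We fix the signs as the method runs. At a query $z$, put $\gamma_j=\beta-z^0-\omega_jz^j$ if $\omega_j$ has been fixed, and $\gamma_j=\beta-z^0+|z^j|$ otherwise. Let $j$ be the least index maximizing $\gamma_j$. If $\omega_j$ is still free, fix it so that $\omega_jz^j\le0$. However the remaining signs are chosen, $j$ is the index used by $U_\omega$ at $z$, so the answer is determined. At the end, at least $n$ signs are free, and $x$ does not depend on them.

For (1), take $\beta=(2n)^{-1/2}$, $Q=\{z:z^0\le0\}$, and $T=P_Q$. Then $B(-e_0,1)\subset Q$, and the unit vector $\beta\sum_j\omega_je_j$ lies in $\Gamma$. Choose a free sign so that $\omega_jx^j\le0$. Then

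$$d(x,C_\omega)+d(x,Q)\ge\frac{\beta-x^0}{\sqrt2}+\max\{x^0,0\}\ge\frac1{2\sqrt n}. \tag{37}$$

For (2), take $\beta=1$ and $T=I$. The point

$$p_\omega=\frac1{2n+1}\sum_{j=1}^{2n}(e_0+\omega_je_j)$$

satisfies all the constraints with equality and is a positive combination of their inward normals. Hence $p_\omega=P_\Gamma0$. Two opposite choices of the free signs give points $p_\omega$ at distance at least $2\sqrt n/(2n+1)$ from each other. One of them is at distance at least $1/(3\sqrt n)$ from $x$. □

We now specialize to the split feasibility problem. The sets may be described by arbitrarily many constraints, and no cyclic or most-violated rule is needed to select among them.

**Theorem 11.** *Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Let $C=\bigcap_{i}C^{(i)}\subset H_1$ and $Q=\bigcap_{j}Q^{(j)}\subset H_2$ be intersections of arbitrary families of closed convex sets. Suppose that $C$ and $Q$ have interior points and that the solution set $\Phi$ of* (1) *is nonempty. Put $Ux=x$ on $C$. For $x\notin C$, let $Ux$ be the projection of $x$ onto any one of the sets $C^{(i)}$ that does not contain $x$. Define $T$ in the same way from the sets $Q^{(j)}$.*

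*Then algorithm* (13), *without the cuts at $\xi_n$ and $\zeta_n$, gives $h_n\to P_\Phi u$. If $A$ maps some interior point of $C$ to an interior point of $Q$, then $\|h_n-P_\Phi u\|=O(n^{-1/2})$.*

*Proof.* The mappings $U$ and $T$ are quasinonexpansive, with fixed-point sets $C$ and $Q$. Apply Theorem 5(b) and Theorem 9. □

*Remark 12.* If $S$ is demicontractive with constant $k\in[0,1)$, then $(1-\lambda)I+\lambda S$ is quasinonexpansive for $0<\lambda\le1-k$ and has the same sets (4). Theorems 5 and 9 therefore extend to demicontractive mappings by this standard relaxation.

More is true when $C$ and $Q$ are closed convex sets with interior points. The proofs then use only that $W_S(x)$ is closed and convex, contains $\mathrm{Fix}(S)$, and satisfies Lemma 2(2). For a quasi-pseudocontractive mapping, that is, one with $\langle x-Sx,x-p\rangle\ge0$ for all $x$ and all $p\in\mathrm{Fix}(S)$, the set $\{z:\langle x-Sx,x-z\rangle\ge0\}$ has these properties. With this set in place of $W_S(x)$, the conclusions of both theorems hold for such mappings without any continuity assumption.

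*Remark 13.* For $u=0$, the limit in Theorems 5 and 11 is the solution of least norm.
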